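# AgileRate Revisited: A Short Proof of a Corrected Rate Deviation Bound for Linear Demand and Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

AgileRate sets a lending pool's interest rate by fitting demand and supply with recursive least squares and sampling a rate near the estimated optimum. Its main theorem bounds the rate deviation by an exponentially decaying term plus a noise term, and its proof relies on an external convergence theorem. We give a short, self-contained analysis of the same controller in the linear, unsaturated model used in that proof. One scalar tail estimate and the least squares error identity replace the excitation windows, the quantization argument and the external theorem.

The printed statement needs correction: in this model it is false at zero noise, and its parameter $N$ can be negative. With $N$ defined through the smallest sampling variance, we prove a bound for all noise levels that includes the cost of exploration. For every positive noise level we also recover the printed form, with a noise-dependent constant. The upper bounds hold with high probability at each fixed time and require positive utilization. As in the original argument, they depend on the size of the posted rates.

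## 1 Introduction

**Adaptive interest rates** A lending pool tries to keep a prescribed fraction of its deposits on loan. The rate that achieves this moves whenever demand or supply moves. Bastankhah, Nadkarni, Wang and Viswanath [1] track it using recursive least squares (RLS) with a forgetting factor $\rho\in(0,1)$. Their main result, Theorem 3.1, concerns the posted rate $r_t$ and the optimal rate $r^*$ after a change in the market. It asserts that if utilization stays positive, then with probability at least $1-\delta$,

$$
\mathbb E|r_t-r^*|=\mathcal O(\rho^t+\psi_t),\qquad
\limsup_{t\to\infty}\psi_t=\frac{\nu^2(1-\rho^N)^2}{\rho^{2N}\ln(1/\rho)}. \tag{1}
$$

Here $\nu$ is the noise level and $N=\Theta\big(\ln(1/\delta)/\ln\min_t\operatorname{diam}(P_t^b+P_t^l)\big)$. The notation "diam" refers to the diagonal of the RLS covariance matrices.

**The existing proof** The argument in [1] first computes the eigenvalues of a Gram matrix over a window of $N$ slots. It then quantizes the rate and estimates the chance that a whole window falls into one bin. Finally, it invokes the convergence theorem of Canetti and España [2], which supplies both terms of (1).

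**Challenges in the window argument** The imported theorem requires common excitation bounds for every window, whereas the probability estimate covers one window. Its conclusion also concerns the estimated parameters. Passing to the posted rate requires dividing by an estimate and accounting for the exploration noise.

**A direct route** We use no windows. The RLS covariance is controlled by a single number, the discounted sum of squared changes in the rate. Gaussian sampling makes this sum dominate a weighted chi-square variable, and one Chernoff bound then produces the factor $(1-\rho^N)/\rho^N$ in (1).

Our results are listed below. Appendix B discusses earlier work and the origin of the tools we use.

### 1.1 Our Contributions

All results concern the unmodified controller, with linear demand and supply and positive utilization.

**A self-contained guarantee:** (Section 3.1) We bound the parameter error and the rate deviation at any fixed time, without citing a convergence theorem. The bounds depend on the size of the posted rates and on the smallest sampling variance. The proof in [1] depends on both quantities as well.

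**Recovery of the printed form:** (Section 3.1) For every $\nu>0$ we obtain (1), with a corrected $N$, on the runs where these two quantities meet given bounds. The implied constant depends on $\nu$ and on those bounds.

**A limit on precision:** (Section 3.2) At every time, the deviation is at least of order $\sqrt{(1-\rho)/(1+\nu^2)}$ with probability at least $1/4$. Hence (1) fails at $\nu=0$ and cannot be proved verbatim.

## 2 Problem formulation

### 2.1 Market and controller

**Demand and supply** Time $0$ is the moment at which the market changes, and we condition on the controller's state at that moment. For $s\ge1$, demand and supply are

$$
B_s=-a^b r_{s-1}+b^b+\varepsilon_s^b,\qquad
L_s=a^l r_{s-1}U_{s-1}-b^l+\varepsilon_s^l, \tag{2}
$$

with positive parameters $a^b,b^b,a^l,b^l$. This is the linear branch of the model in [1], which is the only branch used in its proof. For a target utilization $u\in(0,1]$, the optimal rate is

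$$
r^*=A/D,\qquad A=b^b+u\,b^l,\qquad D=a^b+u^2a^l .
$$

**Estimation** Each equation in (2) is a regression $y_s=x_s^\top\theta+\varepsilon_s$ with $x_s=(z_s,1)^\top$:

- For demand, $z_s=r_{s-1}$ and $\theta=(-a^b,b^b)^\top$.
- For supply, $z_s=r_{s-1}U_{s-1}$ and $\theta=(a^l,-b^l)^\top$.

For each regression, RLS maintains an estimate $\hat\theta_s$ and a positive definite matrix $P_s$ (Appendix A). We write $e_s=\hat\theta_s-\theta$. We omit the superscripts $b,l$ from statements that apply to both regressions.

**Posting a rate** Let $\hat A_s,\hat D_s$ be the plug-in estimates of $A,D$, and let $\hat r_s=\hat A_s/\hat D_s$. As in [1], we take the algorithm to be well defined, so $\hat D_s\ne0$. It posts

$$
r_s=\hat r_s+\sigma_sZ_s,\qquad
\sigma_s^2=\frac{\alpha_s+\hat r_s^2\beta_s}{\hat D_s^2}, \tag{3}
$$

where $\alpha_s=P_s^b(2,2)+u^2P_s^l(2,2)$ and $\beta_s=P_s^b(1,1)+u^4P_s^l(1,1)$.

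**Randomness** Let $\mathcal F_s$ be the history just before $r_s$ is drawn. The variable $Z_s$ is standard normal and independent of $\mathcal F_s$. The utilization $U_s$ is positive and $\mathcal F_s$-measurable, and is otherwise arbitrary. Given $\mathcal F_{s-1}$ and $Z_{s-1}$, each noise term $\varepsilon_s$ has mean zero and variance at most $\nu^2$. This includes the Gaussian noise of [1].

### 2.2 Parameters of the guarantee

Fix $t\ge1$ and $\delta\in(0,1)$. Put $w_s=\rho^{t-s}$ and $n=\sum_{s=1}^t w_s$.

**Size of the rates** Define

$$
M=\max\Big\{1+r_t^2,\ \ \frac1n\sum_{s=1}^t w_s\|x_s^b\|^2,\ \ \frac1n\sum_{s=1}^t w_s\|x_s^l\|^2\Big\}.
$$

This plays the role of the upper excitation constant that [1] absorbs into $\mathcal O(\cdot)$. The linear branch in [1] has rates at most $r_{\max}$. On any run with rates in $[0,r_{\max}]$ and utilization at most $1$, we have $M\le1+r_{\max}^2$.

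**Amount of exploration** Define

$$
\zeta=\min_{0\le s\le t}\sigma_s^2\min\{1,U_s^2\},\qquad
N=\frac{2\ln(6/\delta)}{\ln(1+\zeta)},
$$

$$
\gamma=\frac{1-\rho^N}{\rho^N},\qquad
\psi=\frac{\nu^2\gamma^2}{\ln(1/\rho)} .
$$

Thus $\psi$ is the limit in (1). Our $N$ differs from the printed one in two ways.

1. The proof in [1] derives $N$ from the sampling variance and then replaces that variance by $\Theta(\operatorname{diam}(P_s^b+P_s^l))$. We keep the variance itself, including the factor $U_s^2$ that it acquires in the supply regressor. By (3), the two quantities have the same order whenever $|\hat A_s|$, $|\hat D_s|$ and $U_s$ stay in a fixed compact subset of $(0,\infty)$.
2. We use $\ln(1+\zeta)$ in place of $\ln\zeta$. These have the same order for $\zeta\ge2$, but the latter makes $N$ negative for $\zeta<1$.

**Constants** The letters $C,c$ denote positive constants that may change from line to line. They depend only on the market parameters, $u$, the state at time $0$, and a fixed positive lower bound on $\rho$. In particular, they are independent of $t,\delta,\nu,\zeta,M$ and are uniform as $\rho\to1$.

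## 3 Analysis of the interest rate controller

### 3.1 Upper bounds on the rate deviation

**Theorem 1.** *Run the controller (3) in the linear model of Section 2, with $U_s>0$ for all $s$. For each $t\ge1$ and $\delta\in(0,1)$, there are an event $\mathcal E$ of probability at least $1-\delta$ and a random variable $\xi\ge1$ with $\mathbb E\xi^2\le4$ such that the following hold on $\mathcal E$.*

*(a) If $\rho^{t-N}\le1/2$, then*

$$
\|e_t^b\|+\|e_t^l\|\le CM^2\xi\,\big(\rho^{t-N}+\sqrt\psi\big).
$$

*(b) For every $\nu\ge0$,*

$$
|r_t-r^*|\le CM^3\xi\,\big(\rho^{t-N}+\sqrt\psi+\sqrt\gamma\big).
$$

*(c) For every $\nu>0$,*

$$
|r_t-r^*|\le CM^5\xi^2\,\big(\rho^{t-N}+(1+\nu^{-2})\psi\big).
$$

Part (a) is the counterpart of what [1] imports from [2]: a transient of order $\rho^t$ and a noise contribution of mean square order $\psi$. Part (b) passes to the posted rate. Its additional term $\sqrt\gamma$ accounts for exploration.

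Part (c) gives the printed form. Fix numbers $M_0,\zeta_0>0$, let $\mathcal G=\{M\le M_0,\ \zeta\ge\zeta_0\}$, and compute $N$ and $\psi$ from $\zeta_0$. The bounds increase as $\zeta$ decreases, so taking expectations yields

$$
\mathbb E\big[|r_t-r^*|\,\mathbf 1_{\mathcal E\cap\mathcal G}\big]
\le CM_0^5\big(\rho^{-N}\rho^t+(1+\nu^{-2})\psi\big)
=\mathcal O(\rho^t+\psi).
$$

This is how we read the combination of an expectation and a confidence level in (1). One can take $\psi_t=\psi$ for all $t$.

The following lemma replaces the entire excitation analysis.

**Lemma 2.** *In the setting of Theorem 1, take either regression, set $z_0=0$, and let*

$$
\Delta=\sum_{s=1}^t w_s(z_s-z_{s-1})^2 .
$$

*With probability at least $1-\delta/2$, the condition $\rho^{t-N}\le1/2$ implies $\Delta\ge1/\gamma$.*

The rest of the proof is a direct calculation. The formula for the inverse of a $2\times2$ matrix gives $\operatorname{tr}P_t\le CM/\Delta$. The estimation error is $P_t$ times the sum of a decaying initial term and a discounted noise sum. The exploration variance is also governed by $P_t$, so this one inequality controls all three terms in (b). Full proofs are in Appendix C.

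### 3.2 Limits on precision

**Proposition 3.** *In the setting of Theorem 1, for all $t\ge1$ and $\nu\ge0$,*

$$
\mathbb P\left(|r_t-r^*|\ge c\sqrt{\frac{1-\rho}{1+\nu^2}}\right)\ge\frac14 .
$$

The reason is that forgetting prevents $P_t$ from tending to zero. The controller therefore keeps exploring even when its estimates are exact.

Proposition 3 shows that the expected deviation on any event of probability at least $7/8$ is at least $\frac c8\sqrt{(1-\rho)/(1+\nu^2)}$. For $\delta\le1/8$, this has two consequences.

1. At $\nu=0$ the right side of (1) tends to zero, so (1) is false. For fixed $N$ and $\rho$, its constant cannot be uniform over small $\nu>0$ either.
2. For fixed $N$ and $\nu$, we have $\psi=\mathcal O(1-\rho)$ as $\rho\to1$, which is below the lower bound. So (1) can hold uniformly in $\rho$ only if $N$ grows as $\rho\to1$.

## 4 Conclusion

**A proof without windows** In the linear model, a corrected rate deviation guarantee for AgileRate follows from one chi-square tail estimate and the least squares error identity. The printed form is recovered at positive noise, with the dependence on $M$, $\zeta$ and $\nu$ made explicit. It fails at zero noise.

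**Limitations and future work** We do not treat saturated demand or supply, and we do not bound $M$ or $\zeta$ in terms of the market parameters alone.

The printed form is also weak for this controller. The proof of (c) shows that $\psi\ge\nu^2/(CM)$ once the transient has passed and the estimates are accurate, because little exploration means a large $N$. Thus (c) does not show that the deviation vanishes as $\rho\to1$, and (a) and (b) are the more informative statements. We leave the exact steady-state order of the deviation open.

## A Details of the estimator

For each regression, Algorithm 1 of [1] performs the updates

$$
K_s=\frac{P_{s-1}x_s}{\rho+x_s^\top P_{s-1}x_s},\qquad
\hat\theta_s=\hat\theta_{s-1}+K_s(y_s-x_s^\top\hat\theta_{s-1}),\qquad
P_s=\frac1\rho(I-K_sx_s^\top)P_{s-1}.
$$

Let $V_s=P_s^{-1}$. Direct multiplication gives $(\rho V_{s-1}+x_sx_s^\top)K_s=x_s$, and then $(\rho V_{s-1}+x_sx_s^\top)P_s=I$. Since $e_s=e_{s-1}+K_s(\varepsilon_s-x_s^\top e_{s-1})$, we obtain the standard identities

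$$
V_s=\rho V_{s-1}+x_sx_s^\top,\qquad
V_se_s=\rho V_{s-1}e_{s-1}+x_s\varepsilon_s . \tag{4}
$$

## B Related work

**Least squares with forgetting** The closest work is [1], together with the theorem it quotes from [2]. The controller, the expression for $\psi$, and the idea that Gaussian sampling supplies excitation all come from there. Johnstone et al. [3] and Brüggemann and Bitmead [4] give short proofs of noiseless convergence, assuming excitation in every window. Guo, Ljung and Priouret [5] study tracking under stochastic excitation conditions. The identities (4) and the quadratic form used for Proposition 3 are classical [3, 6]. Dividing a martingale by its accumulated variance, as in Section C.2, is a standard device from the proof of the martingale strong law.

**Excitation from randomization** Bounding the information matrix of a linear demand model through price dispersion is an idea from dynamic pricing [7, 8]. One-sided bounds on Gram matrices of dependent data appear in [9], and for Gaussian processes in [10]. Lemma 2 is a discounted scalar argument in that tradition, using the usual quantile coupling. Our contribution is to combine these tools so that $N$ and $\psi$ come out directly.

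**Recent work** Oveissi and Goel [11] analyze exploration scaled by the RLS covariance, without noise or forgetting. Wu [12] shows that no bounded confidence radius for discounted least squares holds simultaneously at all times. Our upper bounds concern one fixed time.

## C Proofs

### C.1 Proof of Lemma 2

By (3), we can write $z_s-z_{s-1}=\tau_s(\mu_s+Z_{s-1})$ with $\tau_s$ and $\mu_s$ both $\mathcal F_{s-1}$-measurable. Here $\tau_s=\sigma_{s-1}$ for demand and $\tau_s=U_{s-1}\sigma_{s-1}$ for supply, so $\tau_s^2\ge\zeta$.

Let $F_\mu$ be the distribution function of $|\mu+Z|$ for a standard normal $Z$. Among intervals of a given length, the centered one has the largest Gaussian measure, so $F_\mu\le F_0$. Hence

$$
g_s:=F_0^{-1}\big(F_{\mu_s}(|\mu_s+Z_{s-1}|)\big)\le|\mu_s+Z_{s-1}| .
$$

Each $g_s$ is $\mathcal F_s$-measurable and has the law of $|Z|$ given $\mathcal F_{s-1}$. The $g_s$ are therefore independent copies of $|Z|$, and

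$$
\Delta\ge\zeta Y,\qquad Y:=\sum_{s=1}^t w_sg_s^2 .
$$

For the moment, treat $\zeta$ as any fixed positive number whose $N$ satisfies $\rho^{t-N}\le1/2$. The function $h(k)=2\gamma\rho^k/(1+2\gamma\rho^k)$ is decreasing, and $2\gamma\rho^t\le1-\rho^N$. Thus

$$
\sum_{k=0}^{t-1}h(k)\ge\int_0^t h(k)\,dk
=\log_{1/\rho}\frac{1+2\gamma}{1+2\gamma\rho^t}
\ge\log_{1/\rho}\frac{2\rho^{-N}-1}{2-\rho^N}=N .
$$

Since $0\le h(k)\le\min\{1,2\gamma\rho^k\}$, Bernoulli's inequality gives $(1+\zeta)^{h(k)}\le1+2\gamma\zeta\rho^k$. By Markov's inequality,

$$
\mathbb P(\gamma\zeta Y<1)\le\mathbb E\exp(1-\gamma\zeta Y)
=\mathrm e\prod_{k=0}^{t-1}(1+2\gamma\zeta\rho^k)^{-1/2}
\le\mathrm e\,(1+\zeta)^{-N/2}<\frac\delta2 .
$$

As the fixed number $\zeta$ varies, the events $\{Y<1/(\gamma\zeta)\}$ are nested sublevel sets of the same variable $Y$. Their union therefore has probability at most $\delta/2$. Outside this union, $\zeta Y\ge1/\gamma$ for every admissible value of $\zeta$. This includes the realized value whenever it satisfies $\rho^{t-N}\le1/2$. ∎

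### C.2 Proof of Theorem 1

**Noise** For either regression, let

$$
S_j=\sum_{s=1}^j w_sx_s\varepsilon_s,\qquad
\Lambda_j=n+\sum_{s=1}^j w_s\|x_s\|^2 .
$$

The quantities $S_{j-1}$, $x_j$ and $\Lambda_j$ are determined before $\varepsilon_j$, and $w_j^2\|x_j\|^2\le\Lambda_j-\Lambda_{j-1}$. Hence

$$
\mathbb E\frac{\|S_j\|^2}{\Lambda_j^2}
\le\mathbb E\frac{\|S_{j-1}\|^2+\nu^2w_j^2\|x_j\|^2}{\Lambda_j^2}
\le\mathbb E\frac{\|S_{j-1}\|^2}{\Lambda_{j-1}^2}
+\nu^2\,\mathbb E\Big[\frac1{\Lambda_{j-1}}-\frac1{\Lambda_j}\Big].
$$

Summing over $j$ gives $\mathbb E[\|S_t\|^2/\Lambda_t^2]\le\nu^2/n$. Since $\Lambda_t\le2Mn$, the variable $\xi\ge1$ defined by

$$
\xi^2=1+Z_t^2+\frac{\|S_t^b\|^2+\|S_t^l\|^2}{4\nu^2nM^2}
$$

satisfies $\mathbb E\xi^2\le4$. If $\nu=0$, then $S_t=0$ and we omit the last term.

Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for both regressions. We always have

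$$
|r_t-r^*|\le\sqrt M+r^*\le CM, \tag{5}
$$

which proves (b) and (c) when $\rho^{t-N}>1/2$. From now on we work on $\mathcal E$ with $\rho^{t-N}\le1/2$, so that $\Delta\ge1/\gamma$.

**Covariance** Put $m=V_t(1,2)/V_t(2,2)$ and $v=(1,-m)^\top$. By (4),

$$
v^\top V_tv=w_0\,v^\top V_0v+\sum_{s=1}^t w_s(z_s-m)^2 ,
$$

and $v^\top V_0v\ge\lambda_{\min}(V_0)(z_0-m)^2$ because $z_0=0$. Using $(z_s-z_{s-1})^2\le2(z_s-m)^2+2(z_{s-1}-m)^2$, we get

$$
\Delta\le\frac4\rho\sum_{s=0}^t w_s(z_s-m)^2\le C\,v^\top V_tv=C\,\frac{\det V_t}{V_t(2,2)} .
$$

Also $V_t(2,2)\ge n$ and $\operatorname{tr}V_t\le\operatorname{tr}V_0+Mn\le CMn$. Therefore

$$
\|P_t\|\le\operatorname{tr}P_t=\frac{\operatorname{tr}V_t}{\det V_t}\le\frac{CM}{\Delta}\le CM\gamma . \tag{6}
$$

**Part (a)** Iterating (4) gives $e_t=P_t(\rho^tV_0e_0+S_t)$. We have $\gamma\le\rho^{-N}$ and $n\le1/(1-\rho)\le1/(\rho\ln(1/\rho))$. So (6) yields

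$$
\eta:=\|e_t^b\|+\|e_t^l\|
\le CM\gamma\big(\rho^t+M\xi\nu\sqrt n\big)
\le CM^2\xi\big(\rho^{t-N}+\sqrt\psi\big).
$$

**Part (b)** If $\eta>D/2$, then (5) gives $|r_t-r^*|\le CM\eta$, and (b) follows from (a).

Suppose that $\eta\le D/2$. Both $|\hat A_t-A|$ and $|\hat D_t-D|$ are at most $\eta$. Thus $\hat D_t\ge D/2$ and

$$
|\hat r_t-r^*|=\frac{|(\hat A_t-A)-r^*(\hat D_t-D)|}{\hat D_t}\le C\eta .
$$

In particular $|\hat r_t|\le C$, so (3) and (6) give

$$
\sigma_t^2\le CM\gamma . \tag{7}
$$

Hence $|r_t-r^*|\le C\eta+C\sqrt{M\gamma}\,|Z_t|$. Together with (a) and $|Z_t|\le\xi$, this proves (b).

**Part (c)** By (5), it suffices to show that

$$
1\le CM^4\xi^2\big(\rho^{t-N}+(1+\nu^{-2})\psi\big).
$$

If $\eta>D/2$, this follows by squaring (a). Otherwise, (7) gives $\zeta\le\sigma_t^2\le CM\gamma$. Since $\gamma=\rho^{-N}-1\ge N\ln(1/\rho)$ and $N\ge1/\zeta$,

$$
\frac{\psi}{\nu^2}=\frac{\gamma^2}{\ln(1/\rho)}\ge N\gamma\ge\frac\gamma\zeta\ge\frac1{CM}. \qquad ∎
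$$

### C.3 Proof of Proposition 3

For either regression, let $W_s=e_s^\top V_se_s=(V_se_s)^\top P_s(V_se_s)$. We have $P_s\preceq P_{s-1}/\rho$ and $x_s^\top P_sx_s=x_s^\top K_s\le1$. Substituting (4) and averaging over $\varepsilon_s$ gives

$$
\mathbb EW_s\le\rho\,\mathbb EW_{s-1}+\nu^2 .
$$

Put $H=C(1+\nu^2)/(1-\rho)$ with $C$ large enough. By Markov's inequality, the $\mathcal F_t$-measurable event $\{W_t^b+W_t^l\le H\}$ has probability at least $1/2$. On this event, Cauchy–Schwarz gives

$$
|\hat D_t-D|\le\sqrt{P_t^b(1,1)W_t^b}+u^2\sqrt{P_t^l(1,1)W_t^l}\le\sqrt{\beta_tH}.
$$

Moreover, $V_t^b(2,2)\le V_0^b(2,2)+1/(1-\rho)\le H$, so

$$
\alpha_t\ge P_t^b(2,2)\ge\frac1{V_t^b(2,2)}\ge\frac1H .
$$

Now condition on $\mathcal F_t$ within this event. If $\hat r_t\le r^*/2$, then $r_t\le r^*/2$ with conditional probability at least $1/2$. Otherwise, (3) gives

$$
\sigma_t^2\ge\frac{1/H+\beta_t(r^*)^2/4}{2D^2+2\beta_tH}
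\ge\frac1H\min\Big\{\frac1{2D^2},\frac{(r^*)^2}8\Big\}.
$$

The conditional density of $r_t$ is at most $1/(\sigma_t\sqrt{2\pi})$, so $|r_t-r^*|\ge\sigma_t/2$ with conditional probability at least $1/2$.

In both cases, $|r_t-r^*|\ge c/\sqrt H$ with conditional probability at least $1/2$. The unconditional probability is therefore at least $1/4$. ∎
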